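# Doubly Stochastic Compositional Optimization via Lagged Smoothing Frank–Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\mathbb E_\zeta F(f(x),c(x;\zeta);\zeta)$ over a compact convex set. Each sampled outer function is convex and Lipschitz but may be non-smooth, the inner maps are smooth, and $f$ is itself an expectation observed with finite variance. The case $c(x;\zeta)=x$ is the doubly stochastic regime left open by Chayti and Fakhouri (2026). Even without the inner expectation, the best dimension-free guarantees we know of use $O(\epsilon^{-4})$ queries to reach a generalized Frank–Wolfe gap of $\epsilon$. We give a projection-free method that uses $\tilde O(\epsilon^{-3})$ linear minimizations and proximal maps of sampled outer functions. It takes $\tilde O(\epsilon^{-4})$ inner samples, or $\tilde O(\epsilon^{-3})$ under average smoothness of the inner oracle. We also prove that, in high dimension, every randomized method needs $\Omega(\epsilon^{-3})$ outer queries of proximal, subgradient or generalized linear minimization type, even if the inner oracle is exact.

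## 1 Introduction

Learning with non-smooth losses, risk-averse training and fairness penalties lead to problems of the form

$$
\min_{x\in\mathcal X}\ \varphi(x):=\mathbb E_\zeta\big[F\big(f(x),c(x;\zeta);\zeta\big)\big],
\qquad f(x)=\mathbb E_\xi[\tilde f(x;\xi)]. \tag{1}
$$

Here $\mathcal X\subset\mathbb R^d$ is compact and convex, and $F(\cdot;\zeta)$ is convex and Lipschitz. The smooth map $f:\mathcal X\to\mathbb R^n$ is seen through noise. The smooth map $c(\cdot;\zeta):\mathcal X\to\mathbb R^{n'}$ can be evaluated once $\zeta$ is drawn.

With $c(x;\zeta)=x$ and no randomness, (1) is the fully composite problem of Vladarean et al. (2023). Chayti and Fakhouri (2026) allow noise in $f$. Under finite variance they reach a generalized Frank–Wolfe gap of $\epsilon$ with $O(\epsilon^{-4})$ samples, and with $O(\epsilon^{-3})$ under average smoothness. Both works minimize the *exact* outer function along an affine model of $f$, through a generalized linear minimization oracle (GLMO). Chayti and Fakhouri name the case of a sampled $F$, the *doubly stochastic* regime, as their first open problem.

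The obstacle is that variance reduction relies on smooth samples. The subgradient of a non-smooth sample can jump between arbitrarily close points, so differences of subgradients are as noisy as the subgradients themselves. Smoothing $F$ to accuracy $\epsilon$ creates a smoothness constant of order $1/\epsilon$, which turns the $\epsilon^{-3}$ rate of SPIDER (Fang et al., 2018) back into $\epsilon^{-4}$. We show that this loss can be avoided.

**Why lag the smoothing.** A Moreau envelope is a minimum over a slack variable. We split this slack into logarithmically many parts and re-optimize part $l$ only once every $2^l$ iterations. Each re-optimization lowers a potential in proportion to the squared change of the sample's subgradient. The same squared change bounds the variance of a recursive gradient estimator, so the variance is paid for by descent. The slacks are never stored: those of a fresh sample can be rebuilt with logarithmically many proximal maps.

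**Contributions.**

1. We introduce *Lagged Smoothing Frank–Wolfe* (Algorithm 1). It accesses $\mathcal X$ through an ordinary linear minimization oracle (LMO), and $F$ through proximal maps of single samples. Under finite variance it reaches gap $\epsilon$ with $\tilde O(\epsilon^{-3})$ calls of each kind, in any dimension (Theorem 1). Its inner sample counts match those of Chayti and Fakhouri up to logarithms.
2. We prove an $\Omega(\epsilon^{-3})$ lower bound on outer queries in high dimension (Theorem 3). It covers randomized methods that reuse samples and solve minibatch proximal or GLMO subproblems, charged by batch size. The dimension-free outer query complexity of (1) is therefore $\tilde\Theta(\epsilon^{-3})$.
3. If the linearized models lie below $\varphi$, the same method reaches last-iterate error $\epsilon$ with $\tilde O(\epsilon^{-2})$ proximal and LMO calls (Theorem 2).

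**Related work.** Without $f$, problem (1) is the stochastic convex-composite problem of Duchi and Ruan (2018). Davis and Drusvyatskiy (2019) make its Moreau-envelope gradient smaller than $\epsilon$ with $O(\epsilon^{-4})$ samples. For general Lipschitz objectives, Cutkosky et al. (2023) obtain $O(\delta^{-1}\epsilon^{-3})$ for Goldstein stationarity at radius $\delta$, and Buzaglo and Kornowski (2026) obtain this rate with an LMO. These results give $O(\epsilon^{-4})$ for the gap studied here, with $\delta\asymp\epsilon$ in the Goldstein case.

For nested expectations with smooth levels, Jiang et al. (2024) reach a Frank–Wolfe gap of $\epsilon$ with $O(\epsilon^{-3})$ samples under average smoothness. Ruszczyński (2021) proves asymptotic convergence for non-smooth levels. Zhang and Xiao (2022) reduce the variance of the smooth inner map under a deterministic non-smooth $F$. Zhang and Lan (2020) give optimal rates for convex nested problems, using projections.

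Combining an LMO with a proximal map of the non-smooth term is standard (Yurtsever et al., 2018; Silveti-Falls et al., 2026). Vladarean et al. (2020) combine smoothing and variance reduction for sampled non-smooth terms in convex problems.

Several of our ingredients are borrowed. The value tracker is a linearized average of the kind used by Ruszczyński (2021), Balasubramanian et al. (2022), and Chayti and Fakhouri (2026). Recursive differences come from Nguyen et al. (2017) and Fang et al. (2018), and their nested and binary-tree arrangements from Zhou et al. (2018) and Asi et al. (2021). The lower bound hides directions by random rotation, following Woodworth and Srebro (2016) and Carmon et al. (2020). Its sequence of saddle points is similar in spirit to that of Du et al. (2017). To our knowledge, the lagged slacks, their use to cancel variance, and the hard instance are new.

## 2 Problem Setup and Assumptions

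**Notation.** Norms are Euclidean, and Frobenius for matrices unless marked $\|\cdot\|_{\rm op}$. We write $F_\zeta=F(\cdot;\zeta)$, $c_\zeta=c(\cdot;\zeta)$ and $\varphi^*=\min_{\mathcal X}\varphi$. The Moreau envelope of $F_\zeta$ is

$$
F_\zeta^\lambda(w):=\min_v\Big\{F_\zeta(v)+\frac{\|v-w\|^2}{2\lambda}\Big\}.
$$

Its gradient $(w-\operatorname{prox}_{\lambda F_\zeta}(w))/\lambda$ costs one *proximal query*. All maps and algorithms are measurable, and the expectation in (1) is finite.

**Generalized Frank–Wolfe gap.** Linearizing both inner maps at $y$ gives the convex model

$$
\mathcal M_y(x):=\mathbb E_\zeta F_\zeta\big(f(y)+\nabla f(y)(x-y),\ c_\zeta(y)+\nabla c_\zeta(y)(x-y)\big).
$$

The gap is

$$
\hat\Delta(y):=\varphi(y)-\min_{x\in\mathcal X}\mathcal M_y(x).
$$

For $c_\zeta(x)=x$, this is the gap of Chayti and Fakhouri (2026) with outer function $\mathbb E_\zeta F_\zeta$.

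### 2.1 Assumptions

**Assumption 1 (Domain).** $\mathcal X$ is compact and convex, with diameter at most $D$.

**Assumption 2 (Sampled outer function).** Each $F_\zeta:\mathbb R^{n+n'}\to\mathbb R$ is convex and $L_\zeta$-Lipschitz, and $\mathbb E L_\zeta^2\le L_F^2$.

**Assumption 3 (Inner maps).** In operator norm, the Jacobians of $f$ and of every $c_\zeta$ are bounded by $G$ and $L$-Lipschitz on $\mathcal X$.

**Assumption 4 (Inner oracle).** The samples $\tilde f(x;\xi)$ and $\nabla\tilde f(x;\xi)$ are unbiased for $f(x)$ and $\nabla f(x)$. Their mean squared errors are at most $\sigma_f^2$ and $\sigma_g^2$.

The next two assumptions are used only where stated.

**Assumption 5 (Average smoothness).** $\mathbb E\|\nabla\tilde f(x;\xi)-\nabla\tilde f(y;\xi)\|^2\le\bar L^2\|x-y\|^2$ for all $x,y\in\mathcal X$.

**Assumption 6 (Model minorization).** $\mathcal M_y(x)\le\varphi(x)$ for all $x,y\in\mathcal X$.

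**Discussion of the assumptions.** No differentiability is required of $F_\zeta$ or of its mean. Assumption 2 does require Lipschitz continuity in both arguments, whereas for a deterministic $F$ Chayti and Fakhouri need it only in the first.

### 2.2 Normalization

Let $A:=\max\{GD,\ LD^2,\ \sigma_f,\ \sigma_gD\}$, and include $\bar LD^2$ in the maximum when Assumption 5 is used. Measure $x$ in units of $D$, the inner maps in units of $A$, and the objective in units of $L_FA$. The assumptions then hold with $D$, $L_F$, $G$, $L$, $\sigma_f$, $\sigma_g$ and $\bar L$ all equal to one. The algorithm and its analysis use these units, and the theorems restore the factor $L_FA$.

## 3 Algorithm

Fix an even integer $J\ge4$ and set

$$
N:=2^J,\qquad \gamma:=\frac1N,\qquad \tau:=\sqrt{\frac{J+2}{N}},\qquad \mu:=\frac{\tau}{J+2}.
$$

For $0\le l\le J$, let $[k]_l:=2^l\lfloor k/2^l\rfloor$. The *level* $j(k)$ is the largest $j\le J$ such that $2^j$ divides $k$; in particular $j(0)=J$. The *parent* of $k\ge1$ is $\pi(k):=k-2^{j(k)}$.

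The method keeps an iterate $y_k$ and an estimate $z_k$ of $f(y_k)$. For every $\zeta$, whether drawn or not, put $w_k(\zeta):=(z_k,c_\zeta(y_k))$ and define recursively

$$
p_k(\zeta):=\nabla F_\zeta^{(j(k)+2)\mu}\Big(w_k(\zeta)-\mu\sum_{l=j(k)+1}^{J}p_{[k]_l}(\zeta)\Big). \tag{2}
$$

Split $p_k=(p_k^f,p_k^c)$ according to the two arguments of $F$, and set

$$
g_k(\zeta):=\big(p_k^f(\zeta),\ \nabla c_\zeta(y_k)^\top p_k^c(\zeta)\big).
$$

The vector $m_k=(m_k^f,m_k^c)$ below estimates $\mathbb E_\zeta g_k(\zeta)$.

**Algorithm 1: Lagged Smoothing Frank–Wolfe.** The input is $y_0\in\mathcal X$ and a positive multiple $K$ of $N$. Every draw is fresh. Let $z_0$ be the mean of $N$ value samples at $y_0$. For $k=0,\dots,K-1$:

1. **Jacobian.** Use one of the following throughout.
   - *Option A.* If $\sqrt N$ divides $k$, let $V_k$ be the mean of $N$ Jacobian samples at $y_k$. Otherwise set $V_k=V_{k-1}$.
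   - *Option B.* If $N$ divides $k$, let $V_k$ be the mean of $N$ Jacobian samples at $y_k$. Otherwise draw $\xi$ and set $V_k=V_{k-1}+\nabla\tilde f(y_k;\xi)-\nabla\tilde f(y_{k-1};\xi)$.
2. **Outer estimator.** Draw a batch $B_k$ of $2^{j(k)}$ outer samples and set
$$
m_k=\begin{cases}
\dfrac1{|B_k|}\displaystyle\sum_{\zeta\in B_k}g_k(\zeta), & j(k)=J,\\[3mm]
m_{\pi(k)}+\dfrac1{|B_k|}\displaystyle\sum_{\zeta\in B_k}\big(g_k(\zeta)-g_{\pi(k)}(\zeta)\big), & j(k)<J.
\end{cases}
$$
3. **LMO.** With $q_k:=V_k^\top m_k^f+m_k^c$, compute $x_{k+1}\in\arg\min_{x\in\mathcal X}\langle q_k,x\rangle$. Put $d_k:=x_{k+1}-y_k$.
4. **Update.** Draw $\xi_k$ and set
$$
y_{k+1}=y_k+\gamma d_k,\qquad z_{k+1}=(1-\gamma)z_k+\gamma\big[\tilde f(y_k;\xi_k)+\nabla\tilde f(y_k;\xi_k)d_k\big].
$$

Return $y_R$ for an independent uniform index $R\in\{0,\dots,K-1\}$. Under Assumption 6, return $y_K$ instead.

**Cost of the recursion.** Since $[[k]_l]_{l'}=[k]_{l'}$ for $l'\ge l$, recursion (2) visits only the indices $[k]_J,\dots,[k]_0$. When $j(k)<J$, these include $\pi(k)=[k]_{j(k)+1}$. One sample therefore costs at most $J+1$ proximal queries, $J+1$ evaluations of $c_\zeta$, and two vector–Jacobian products. Only the triples $(y,z,m)$ at these indices are stored.

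## 4 Motivating Examples

Each outer function below is a linear term plus a hinge or absolute value of one linear form, so its proximal map is explicit.

**Example 1 (Non-smooth losses).** Omit $f$ and let $c_\zeta(x)$ be a smooth model's residual or margin on the data point $\zeta$. The choices $F(v)=|v|$ and $F(v)=(1-v)_+$ give robust regression and hinge-loss classification.

**Example 2 (Mean–semideviation risk).** Let $c_\zeta$ be a loss, $f=\mathbb E c_\zeta$, and $F(u,v)=v+\lambda(v-u)_+$ with $\lambda\ge0$. The sample then appears both inside and outside the kink. Here Assumption 3 implies Assumption 5, so Theorem 1 gives $\tilde O(\epsilon^{-3})$ samples in total.

**Example 3 (Sampled fairness comparisons).** Let $f_0$ be the overall risk, and let the other coordinates of $f$ be group risks. For a random pair of groups $\zeta=(i,i')$, take $F_\zeta(u)=u_0+\lambda|u_i-u_{i'}|$ with $\lambda\ge0$.

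## 5 Convergence Analysis

Theorems 1 and 2 are proved in Appendices A–C, and Theorem 3 in Appendix D. Orders in $\epsilon$ treat $L_FA$ as a constant.

### 5.1 Non-Convex Convergence

**Theorem 1.** *Let Assumptions 1–4 hold, together with Assumption 5 if Option B is used. Then*

$$
\mathbb E\,\hat\Delta(y_R)\le L_FA\Big(\frac{6N}{K}+20\tau\Big).
$$

*The run uses $K$ LMO calls, $K(1+J/2)$ outer samples, and at most $J+1$ proximal queries per outer sample. It makes at most $K(\sqrt N+2)$ inner queries with Option A, and at most $5K$ with Option B.*

Take the least admissible $J$ with $26L_FA\tau\le\epsilon$, and $K=N\lceil1/\tau\rceil$. The expected gap is then at most $\epsilon$, at the following cost.

| Resource | Count |
|---|---|
| LMO calls | $O(\epsilon^{-3}\log(1/\epsilon))$ |
| Outer samples | $O(\epsilon^{-3}\log^2(1/\epsilon))$ |
| Proximal queries | $O(\epsilon^{-3}\log^3(1/\epsilon))$ |
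| Inner queries, Option A | $O(\epsilon^{-4}\log^{3/2}(1/\epsilon))$ |
| Inner queries, Option B | $O(\epsilon^{-3}\log(1/\epsilon))$ |

**Proof sketch.** The vector $p_k(\zeta)$ is the gradient of a lifted function with $J+1$ slacks. Recursion (2) minimizes this function exactly over the slacks of levels $0,\dots,j(k)$. By strong convexity, this lowers the expected potential by at least $\frac\mu2Q_k$, where $Q_k=\mathbb E\|p_k-p_{\pi(k)}\|^2$.

The batch at time $k$ has size $2^{j(k)}$ and affects $2^{j(k)}$ estimates. Up to a term from the smooth maps $c_\zeta$, it therefore adds at most $2Q_k$ to the total squared estimation error. After Young's inequality, the decrease of the potential absorbs this error.

### 5.2 Convex Convergence

**Theorem 2.** *Under the hypotheses of Theorem 1 and Assumption 6,*

$$
\mathbb E\,\varphi(y_K)-\varphi^*\le L_FA\big(2e^{-K/N}+26\tau\big).
$$

With $K=N\lceil\ln(1/\tau)\rceil$, error $\epsilon$ costs $\tilde O(\epsilon^{-2})$ proximal and LMO calls. The number of inner queries is $\tilde O(\epsilon^{-3})$ with Option A and $\tilde O(\epsilon^{-2})$ with Option B.

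### 5.3 Lower Bound

We prove the lower bound for a stronger oracle than Algorithm 1 uses. Let $\zeta$ be uniform on a known finite set, and let $\mathcal X$ be known. An algorithm may make two kinds of queries.

- An *inner query* at $x\in\mathcal X$ returns $f(x)$ and $\nabla f(x)$ exactly.
- An *outer query* specifies a nonempty set $B$ of samples, weights $\omega_i>0$, and a proper closed convex function $\psi$ that is strongly convex or has bounded domain. It returns the least-norm minimizer of $\psi+\sum_{i\in B}\omega_iF_i$. It also returns the value and the whole subdifferential of each $F_i$, $i\in B$, at that point. Its cost is $|B|$.

A quadratic $\psi$ gives a proximal query, and the indicator of a point gives a subgradient query. The indicator of $\{(z+Vx,x):x\in\mathcal X\}$ gives a minibatch GLMO call.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\epsilon\le c_0$ and let $P$ be any positive integer. Consider a randomized algorithm that makes at most $P$ inner queries and outer queries of total cost at most $c_0\epsilon^{-3}$. Then there is an instance of (1) on which its output $\hat x\in\mathcal X$ satisfies*

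$$
\mathbb E\,\hat\Delta(\hat x)>\epsilon .
$$

*The instance has $n=1$ and $c_\zeta(x)=x$. It satisfies Assumptions 1–3 with $D,G,L,\sup_\zeta L_\zeta\le C_0$, and its dimension is polynomial in $P$ and $1/\epsilon$.*

**Comparison with known lower bounds.** The $\Omega(\epsilon^{-3})$ bound of Arjevani et al. (2023) puts the noise on a non-convex function. Here every sampled function is convex, and the non-convex part is observed exactly. Our instance has $\Theta(1/\epsilon)$ consecutive saddle points inside a ball of fixed radius. Leaving each one requires a direction that is spread over $\Theta(\epsilon^{-2})$ outer samples.

### 5.4 Summary of Results

The table lists query counts for gap $\epsilon$. "AS" means average smoothness. A dagger marks a count implied by a guarantee for another stationarity measure.

| Method | Sampled $F$ | Non-smooth $F$ | Nested expectation | Queries |
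|---|---|---|---|---|
| Vladarean et al. (2023) | no | yes | no | $\tilde O(\epsilon^{-2})$ |
| Chayti and Fakhouri (2026), AS | no | yes | yes | $O(\epsilon^{-3})$ |
| Jiang et al. (2024), AS | yes | no | yes | $O(\epsilon^{-3})$ † |
| Davis and Drusvyatskiy (2019) | yes | yes | no | $O(\epsilon^{-4})$ † |
| Buzaglo and Kornowski (2026) | yes | yes | no | $O(\epsilon^{-4})$ † |
| **Theorem 1** | yes | yes | yes | $\tilde O(\epsilon^{-3})$ outer, $\tilde O(\epsilon^{-4})$ inner |
| **Theorem 1**, AS | yes | yes | yes | $\tilde O(\epsilon^{-3})$ in total |
| **Theorem 3** | yes | yes | not needed | $\Omega(\epsilon^{-3})$ outer |

## 6 Conclusion

Given proximal access to the samples, a non-smooth convex outer expectation can be handled at the rate of smooth variance reduction, and this rate is optimal up to logarithms. With an exact inner oracle, sampling $F$ raises the query count from $\tilde O(\epsilon^{-2})$ to $\tilde\Theta(\epsilon^{-3})$. With a noisy inner oracle, the finite-variance exponents of Chayti and Fakhouri are preserved.

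**Limitations and Future Work.** We do not know whether subgradients or GLMO calls alone can attain $\tilde O(\epsilon^{-3})$. A small gap is a weaker requirement than an equally small Moreau-envelope gradient, and we claim no improvement for that measure. Theorem 3 counts queries rather than distinct samples, and a factor $\log^3(1/\epsilon)$ separates it from Theorem 1. Heavy-tailed noise is not covered.

# Supplementary Materials

## A Auxiliary Inequalities

Appendices A–C use the units of Section 2.2. The symbol $\mathbb E_\zeta$ averages over an outer sample independent of the run, with the run held fixed. The symbol $\mathbb E$ averages over both.

We use the standard facts that $F_\zeta^\lambda$ is convex, that its gradient is $1/\lambda$-Lipschitz, and that

$$
p=\nabla F_\zeta^\lambda(w)\iff p\in\partial F_\zeta(w-\lambda p). \tag{3}
$$

When (3) holds, $\|p\|\le L_\zeta$ and $F_\zeta^\lambda(w)=F_\zeta(w-\lambda p)+\frac\lambda2\|p\|^2$.

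Since $J\ge4$, the parameters satisfy

$$
\frac\gamma\mu=\tau\le0.62,\qquad \sqrt\gamma\le\min\Big\{\frac14,\frac{\tau}{\sqrt6}\Big\},\qquad \mu\le\frac\tau6. \tag{4}
$$

Each step has length at most $\gamma$, so the first-order Taylor remainders of $f$ and $c_\zeta$ along a step have norm at most $\gamma^2/2$. The objective is $\sqrt2$-Lipschitz, so $\varphi(y_0)-\varphi^*\le\sqrt2$.

## B Progress and Tracking-Error Lemmas

**Notation.** For slacks $s=(s_0,\dots,s_J)$, define

$$
H_\zeta(w,s):=F_\zeta^\mu\Big(w-\mu\sum_{l=0}^Js_l\Big)+\frac\mu2\sum_{l=0}^J\|s_l\|^2 .
$$

The slacks at time $k$ are $s^k_l(\zeta):=p_{[k]_l}(\zeta)$, and the potential is $\Psi_k:=\mathbb E_\zeta H_\zeta(w_k,s^k)$. We usually omit the argument $\zeta$. Set

$$
\delta_k:=z_k-f(y_k),\qquad \bar g_k=(\bar g_k^f,\bar g_k^c):=\mathbb E_\zeta g_k,\qquad \bar q_k:=\nabla f(y_k)^\top\bar g_k^f+\bar g_k^c,
$$

$$
E_k:=\mathbb E\|m_k-\bar g_k\|^2,\qquad Q_k:=\mathbb E\|p_k-p_{\pi(k)}\|^2,
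$$

$$
\Gamma_k:=\max_{x\in\mathcal X}\langle\bar q_k,y_k-x\rangle+2\tau+2\|\delta_k\|.
$$

Note that $\|g_k\|\le\|p_k\|\le L_\zeta$, and hence $\|\bar g_k\|\le1$.

**Lemma 1 (Slack updates).** *For every $\zeta$ and $k$, we have $\nabla_wH_\zeta(w_k,s^k)=p_k$. For $k\ge1$,*

$$
H_\zeta(w_k,s^k)\le H_\zeta(w_k,s^{k-1})-\frac\mu2\|p_k-p_{\pi(k)}\|^2 .
$$

*Proof.* Let $j=j(k)$ and $b=w_k-\mu\sum_{l>j}s_l^k$. By (2) and (3),

$$
p_k\in\partial F_\zeta\big(b-(j+2)\mu p_k\big).
$$

Applying (3) with $\lambda=\mu$ gives $p_k=\nabla F_\zeta^\mu(b-(j+1)\mu p_k)$. For $l\le j$ we have $[k]_l=k$, so $s_l^k=p_k$. Therefore

$$
p_k=\nabla F_\zeta^\mu\Big(w_k-\mu\sum_{l=0}^Js_l^k\Big)=\nabla_wH_\zeta(w_k,s^k). \tag{5}
$$

It follows that $\nabla_{s_l}H_\zeta(w_k,s^k)=\mu(s_l^k-p_k)=0$ for $l\le j$. For $l>j$ we have $[k]_l=[k-1]_l$, so $s^k$ and $s^{k-1}$ agree in these blocks. Since $H_\zeta(w_k,\cdot)$ is $\mu$-strongly convex,

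$$
H_\zeta(w_k,s^{k-1})\ge H_\zeta(w_k,s^k)+\frac\mu2\sum_{l\le j}\|s_l^{k-1}-p_k\|^2 .
$$

Keep the term $l=j$ and use $[k-1]_j=\pi(k)$. ∎

**Lemma 2 (Accuracy of the lifted function).** *For every $k$,*

$$
|\Psi_k-\varphi(y_k)|\le\tfrac32\tau+\|\delta_k\|\qquad\text{and}\qquad\hat\Delta(y_k)\le\Gamma_k .
$$

*Proof.* Put $v=w_k-\mu(p_k+\sum_ls_l^k)$ and $\bar w=(f(y_k),c_\zeta(y_k))$. Then $\|v-\bar w\|\le\tau L_\zeta+\|\delta_k\|$. By (5) and (3), $p_k\in\partial F_\zeta(v)$ and

$$
H_\zeta(w_k,s^k)=F_\zeta(v)+\frac\mu2\Big(\|p_k\|^2+\sum_l\|s_l^k\|^2\Big).
$$

The last term lies in $[0,\tau L_\zeta^2/2]$. The first claim follows from the Lipschitz continuity of $F_\zeta$ and $\mathbb E L_\zeta^2\le1$.

For the second claim, every $w'$ satisfies

$$
F_\zeta(w')\ge F_\zeta(v)+\langle p_k,w'-v\rangle\ge F_\zeta(\bar w)+\langle p_k,w'-\bar w\rangle-2L_\zeta\|v-\bar w\|.
$$

Let $w'$ be the linearization of $(f,c_\zeta)$ at $y_k$, evaluated at $x$. Averaging over $\zeta$ gives

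$$
\mathcal M_{y_k}(x)\ge\varphi(y_k)+\langle\bar q_k,x-y_k\rangle-2\tau-2\|\delta_k\|.
$$

Minimizing over $x\in\mathcal X$ proves the claim. ∎

**Lemma 3 (Inner trackers).** *For both options,*

$$
\mathbb E\|\delta_k\|^2\le9\gamma\qquad\text{and}\qquad\mathbb E\|V_k-\nabla f(y_k)\|_{\rm op}^2\le4\gamma .
$$

*Consequently, $\mathbb E|\Psi_k-\varphi(y_k)|\le3\tau$.*

*Proof.* Let

$$
\nu_k:=\tilde f(y_k;\xi_k)-f(y_k)+\big(\nabla\tilde f(y_k;\xi_k)-\nabla f(y_k)\big)d_k .
$$

The sample $\xi_k$ is drawn after $d_k$ is chosen. Thus $\nu_k$ is conditionally centered, with conditional second moment at most $4$. The update gives

$$
\delta_{k+1}=(1-\gamma)\delta_k+\gamma\nu_k-r_k,\qquad\|r_k\|\le\gamma^2/2,
$$

where $r_k$ is the Taylor remainder of $f$.

Unroll this recursion. The remainders contribute at most $\gamma/2$ in norm. The second moment $\beta_k$ of the remaining part satisfies $\beta_0\le\gamma$ and $\beta_{k+1}\le(1-\gamma)^2\beta_k+4\gamma^2$, so $\beta_k\le4\gamma$. Hence

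$$
(\mathbb E\|\delta_k\|^2)^{1/2}\le2\sqrt\gamma+\gamma/2\le3\sqrt\gamma .
$$

A refreshed Jacobian has root mean squared error at most $\sqrt\gamma$. In Option A, the true Jacobian drifts by at most $\sqrt N\gamma=\sqrt\gamma$ before the next refresh. In Option B, fewer than $N$ conditionally centered errors are added, each with second moment at most $\gamma^2$. Both cases give the stated bound. The last claim follows from Lemma 2 and (4). ∎

**Lemma 4 (Outer estimator).** *Let $Z_k:=E_k-3\gamma-4Q_{k+1}$. Let $\omega_0,\dots,\omega_{K-1}>0$ satisfy $\omega_k\le2\omega_i$ whenever $0\le k-i\le N/2$. Then*

$$
\sum_{k<K}\omega_kZ_k\le0 .
$$

*Proof.* The function $g_k(\cdot)$ is determined before $B_k$ is drawn. If $j(k)=J$, this gives $E_k\le1/N=\gamma$.

Suppose $j=j(k)<J$. The sampling error of $B_k$ is centered given the past, so it is orthogonal in $L^2$ to $m_{\pi(k)}-\bar g_{\pi(k)}$. Therefore

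$$
E_k\le E_{\pi(k)}+2^{-j}\,\mathbb E\|g_k-g_{\pi(k)}\|^2 .
$$

Since $\|y_k-y_{\pi(k)}\|\le2^j\gamma$, Assumption 3 gives

$$
\|g_k-g_{\pi(k)}\|\le\|p_k-p_{\pi(k)}\|+L_\zeta2^j\gamma .
$$

Hence $E_k\le E_{\pi(k)}+2^{1-j}Q_k+2^{j+1}\gamma^2$.

The map $\pi$ clears the lowest nonzero binary digit. Follow $k,\pi(k),\pi(\pi(k)),\dots$ until a multiple of $N$ is reached. The indices $i$ met before that point have distinct levels below $J$, and each satisfies $i\le k<i+2^{j(i)}$. Since $\sum_{j<J}2^{j+1}\gamma^2\le2\gamma$,

$$
E_k\le3\gamma+\sum_{\substack{i:\ j(i)<J\\ i\le k<i+2^{j(i)}}}2^{1-j(i)}Q_i .
$$

Multiply by $\omega_k$ and sum over $k$. A given $i\ge1$ occurs for at most $2^{j(i)}$ values of $k$, and each of them has $\omega_k\le2\omega_{i-1}$. The total coefficient of $Q_i$ is therefore at most $4\omega_{i-1}$. ∎

**Lemma 5 (One-step progress).** *For $0\le k<K$,*

$$
\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k-\gamma\,\mathbb E\Gamma_k+20\gamma\tau+\frac\mu8Z_k .
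$$

*Proof.* **Step 1.** The function $H_\zeta(\cdot,s^k)$ has a $1/\mu$-Lipschitz gradient. Both parts of Lemma 1 give

$$
\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k+\mathbb E\langle p_k,w_{k+1}-w_k\rangle+\frac{\mathbb E\|w_{k+1}-w_k\|^2}{2\mu}-\frac\mu2Q_{k+1}.
$$

**Step 2.** We have $z_{k+1}-z_k=\gamma(\nabla f(y_k)d_k-\delta_k+\nu_k)$, with $\nu_k$ conditionally centered. The increment of $c_\zeta$ has norm at most $\gamma$ and lies within $\gamma^2/2$ of $\gamma\nabla c_\zeta(y_k)d_k$. By Lemma 3 and (4),

$$
\mathbb E\|w_{k+1}-w_k\|^2\le\gamma^2\big[(1+\tfrac34)^2+4+1\big]\le9\gamma^2,
$$

$$
\mathbb E\langle p_k,w_{k+1}-w_k\rangle\le\gamma\,\mathbb E\langle\bar q_k,d_k\rangle+\gamma\,\mathbb E\|\delta_k\|+\gamma^2/2 .
$$

**Step 3.** The point $x_{k+1}$ minimizes $\langle q_k,\cdot\rangle$ over a set of diameter at most one. Hence

$$
\langle\bar q_k,d_k\rangle\le-\Gamma_k+2\tau+2\|\delta_k\|+\|q_k-\bar q_k\|.
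$$

With $e=m_k-\bar g_k$, we have

$$
q_k-\bar q_k=(V_k-\nabla f(y_k))^\top m_k^f+\nabla f(y_k)^\top e^f+e^c,\qquad\|m_k^f\|\le1+\|e\|.
$$

By Cauchy–Schwarz, Lemma 3 and $2\sqrt\gamma\le\frac12$,

$$
\mathbb E\|q_k-\bar q_k\|\le2\sqrt\gamma\,(1+\sqrt{E_k})+\sqrt{2E_k}\le2\sqrt\gamma+2\sqrt{E_k}.
$$

**Step 4.** Use $2\gamma\sqrt{E_k}\le\frac\mu8E_k+8\gamma^2/\mu$ and $\mathbb E\|\delta_k\|\le3\sqrt\gamma$. Combining the steps gives

$$
\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k-\gamma\,\mathbb E\Gamma_k+\frac\mu8Z_k+\gamma\Big[2\tau+11\sqrt\gamma+\frac\gamma2+\frac{25\gamma}{2\mu}+\frac{3\mu}8\Big].
$$

By (4), the bracket is at most $(2+4.5+0.06+12.5+0.07)\tau\le20\tau$. ∎

## C Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Sum Lemma 5 over $k<K$ and apply Lemma 4 with $\omega_k=1$. By Lemma 3 and (4), $\mathbb E[\Psi_0-\Psi_K]\le\sqrt2+6\tau\le6$. Dividing by $\gamma K$ and using Lemma 2,

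$$
\mathbb E\hat\Delta(y_R)\le\mathbb E\Gamma_R\le\frac{6N}K+20\tau .
$$

Undoing the normalization multiplies the bound by $L_FA$.

A block of $N$ iterations has one batch of size $N$. For each $j<J$, it also has $N/2^{j+1}$ batches of size $2^j$. This makes $N(1+J/2)$ outer samples per block.

The value tracker makes $K+N\le2K$ inner queries. The Jacobian tracker makes $K\sqrt N$ with Option A and at most $3K$ with Option B. ∎

**Proof of Theorem 2.** Let $h_k:=\mathbb E\Psi_k-\varphi^*$. Assumption 6 gives $\hat\Delta(y)\ge\varphi(y)-\varphi^*$. By Lemmas 2 and 3, $\mathbb E\Gamma_k\ge h_k-3\tau$. Lemma 5 then gives

$$
h_{k+1}-23\tau\le(1-\gamma)(h_k-23\tau)+\frac\mu8Z_k .
$$

Unroll this inequality. The weights $\omega_k=(1-\gamma)^{K-1-k}$ are admissible in Lemma 4, because $(1-1/N)^{N/2}\ge\frac12$. The terms $Z_k$ therefore contribute at most zero.

Since $h_0\le\sqrt2+3\tau$, we obtain $h_K\le\sqrt2e^{-K/N}+23\tau$. By Lemma 3, $\mathbb E\varphi(y_K)-\varphi^*\le h_K+3\tau$. ∎

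## D Proof of Theorem 3

Notation in this appendix is local, and the normalization is not used.

### D.1 The instance

Fix an integer $T\ge2$ and put $M=T^2$. Write $x=(a,b)\in\mathbb R^{d_0}\times\mathbb R^{d_0}$, and let

$$
\mathcal X:=\{(a,b):\|a\|\le3,\ \|b\|\le1\}.
$$

Take orthonormal vectors $e_1,\dots,e_T$ in the first factor. Take orthonormal vectors $v_{t,i}$, for $1\le t<T$ and $1\le i\le M$, in the second. Put

$$
v_t:=\frac1T\sum_{i=1}^Mv_{t,i},\qquad a_t:=\langle e_t,a\rangle,\qquad b_{t,i}:=\langle v_{t,i},b\rangle,\qquad b_t:=\langle v_t,b\rangle .
$$

The vectors $v_t$ are also orthonormal.

Fix a smooth nondecreasing function $\alpha$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define

$$
\Lambda(x):=a_1+\sum_{t<T}\alpha(a_t)\,\alpha(b_t)\,(3+a_{t+1}).
$$

We call the $t$-th summand *link* $t$. At a point of $\mathcal X$, at most 16 indices have $b_t\ge\frac14$, and all other links vanish near that point. So an absolute constant $C_1$ bounds $\|\nabla\Lambda\|$ and $\|\nabla^2\Lambda\|_{\rm op}$ on $\mathcal X$. Set

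$$
\kappa:=\frac1{100(C_1+1)T},\qquad\theta:=\frac{\kappa}{16\sqrt T},\qquad\lambda_t:=1+\frac tT .
$$

Note that $T\theta<\frac18$. The inner function is

$$
f(x):=h(a)-\kappa\Lambda(x),\qquad h(a):=\frac14\|a\|^4-\frac12\sum_{t=1}^T\lambda_t(a_t-\theta)_+^2 .
$$

The outer sample is uniform on $\{1,\dots,M\}$, and $F_i(u,x):=u+\Xi_i(x)$, where

$$
\Xi_i(x):=\max\Big\{0,\ 2(\|x\|-4),\ \max_{t<T}\ell_{t,i}(x)\Big\},\qquad\ell_{t,i}(x):=\frac\kappa8\Big(a_t-\frac14-Tb_{t,i}\Big).
$$

Each $\ell_{t,i}$ is 1-Lipschitz and at most $\|x\|$. Hence each $F_i$ is convex and $\sqrt5$-Lipschitz. The gradient of $f$ is bounded and Lipschitz on $\mathcal X$, with absolute constants. So Assumptions 1–3 hold as claimed.

The term $2(\|x\|-4)$ is negative on $\mathcal X$. When $\|x\|>8$, it strictly exceeds every $\ell_{t,i}(x)$.

With $\Xi:=\frac1M\sum_i\Xi_i$, the objective is $f+\Xi$, and

$$
\hat\Delta(x)=\max_{x'\in\mathcal X}\big\{\langle\nabla f(x),x-x'\rangle+\Xi(x)-\Xi(x')\big\}.
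$$

### D.2 The gap is large before the last saddle

**Lemma 6.** *If $x\in\mathcal X$ and $a_T\le\frac12$, then $\hat\Delta(x)\ge\kappa/60$.*

*Proof.* Let $r:=\|a\|^2$ and $g:=ra-\sum_t\lambda_t(a_t)_+e_t$. Then $\|\nabla h(a)-g\|\le2\theta\sqrt T=\kappa/8$. On $\mathcal X$, the function $\Xi$ is $\kappa/8$-Lipschitz in $a$. So every $w$ with $\|a+w\|\le3$ gives

$$
\hat\Delta(x)\ge-\langle g,w\rangle+\kappa\langle\nabla_a\Lambda(x),w\rangle-\frac\kappa4\|w\|. \tag{6}
$$

**Case 1: $\|a\|\ge2$.** Take $w=-a/\|a\|$. Then $-\langle g,w\rangle\ge\|a\|^3-2\|a\|\ge4$, and (6) gives $\hat\Delta(x)\ge3$.

**Case 2: $\|a\|<2$ and $\|g\|\ge(C_1+1)\kappa$.** Take $w=-g/\|g\|$. Then (6) gives $\hat\Delta(x)\ge\frac34\kappa$.

In the remaining cases, $\|a\|<2$ and $\|g\|\le1/(100T)$. Let $a^\circ:=a-\sum_t(a_t)_+e_t$. This vector is orthogonal to every $e_t$ with $a_t>0$, so

$$
\|g\|^2=r^2\|a^\circ\|^2+\sum_t(r-\lambda_t)^2(a_t)_+^2 . \tag{7}
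$$

**Case 3: $r\le\frac12$.** By (7), every $a_t\le2\|g\|<\frac14$. All links vanish near $x$, so $\nabla_a\Lambda=e_1$. Also $\langle g,e_1\rangle=ra_1-\lambda_1(a_1)_+\le0$. Taking $w=e_1$ in (6) gives $\hat\Delta(x)\ge\frac34\kappa$.

**Case 4: $r>\frac12$.** Let $t$ minimize $|r-\lambda_t|$. Every $s\ne t$ has $|r-\lambda_s|\ge1/(2T)$, and $r\ge1/(2T)$ as well. By (7),

$$
\|a-(a_t)_+e_t\|\le2T\|g\|\le0.02 .
$$

Thus $(a_t)_+^2\ge r-0.0004$, and so $a_t\ge0.7$. Now (7) gives $|r-\lambda_t|\le\|g\|/0.7\le0.015$. Hence $r\ge0.985$, and

$$
a_t\ge0.9,\qquad|a_s|\le0.02\quad(s\ne t).
$$

Since $a_T\le\frac12$, we have $t<T$. Near $x$, $\Lambda=a_1+\alpha(b_t)(3+a_{t+1})$. There are two subcases.

*Suppose $b_t\ge\frac12$.* Then $\nabla_a\Lambda=e_1+e_{t+1}$. Take $w=e_{t+1}-(a_{t+1}/a_t)e_t$. It is orthogonal to $a$ and has norm at most $1.01$, so $\|a+w\|\le3$. Since $0<\lambda_t<\lambda_{t+1}$,

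$$
\langle g,w\rangle=\lambda_ta_{t+1}-\lambda_{t+1}(a_{t+1})_+\le0 .
$$

Moreover $\langle\nabla_a\Lambda,w\rangle\ge0.97$. So (6) gives $\hat\Delta(x)\ge\kappa/2$.

*Suppose $b_t<\frac12$.* Take $x'=(a,v_t)\in\mathcal X$. Then

$$
\langle\nabla f(x),x-x'\rangle=\kappa\,\alpha'(b_t)(3+a_{t+1})(1-b_t)\ge0 .
$$

Averaging $\Xi_i\ge\ell_{t,i}$ over $i$ gives

$$
\Xi(x)\ge\frac\kappa8\Big(a_t-\frac14-b_t\Big)\ge\frac\kappa8\Big(a_t-\frac34\Big).
$$

At $x'$, the pieces $\ell_{s,i}$ with $s\ne t$ are negative, so $\Xi(x')=\frac\kappa8(a_t-\frac54)_+$. Therefore

$$
\hat\Delta(x)\ge\frac\kappa8\min\Big\{a_t-\frac34,\ \frac12\Big\}\ge\frac\kappa{60}.\qquad∎
$$

### D.3 Each saddle requires many outer queries

Consider an algorithm with at most $P$ inner queries and total outer cost at most $(T-1)M/64$. Condition on its random seed. Draw the two orthonormal families independently from the rotation-invariant distribution.

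**A simulated run.** The simulation keeps a stage $t$, initially $1$, and a set $S$ of samples, initially empty. The *revealed* vectors are

- $e_1,\dots,e_t$;
- all $v_{s,i}$ with $s<t$;
- the $v_{t,i}$ with $i\in S$.

Let $f^t$ be $f$ with the summands $s>t$ of $h$ and the links $s\ge t$ removed. Let $\Xi_i^t$ be $\Xi_i$ with the pieces $\ell_{s,i}$, $s>t$, removed.

An inner query is answered using $f^t$. For an outer query with batch $B$, first add $B$ to $S$, and then answer using the functions $\Xi_i^t$. If $|S|>M/64$ after the answer, increase $t$ by one and empty $S$.

Every answer depends only on revealed vectors. Each completed stage costs more than $M/64$, so the simulation never reaches stage $T$. In particular, $e_T$ is never revealed.

**Hidden coordinates are small.** Call the following *test points*: the inner query points, the $x$-parts of the minimizers returned by outer queries, and the output. There are at most $P':=P+TM+1$ of them. Each is a function of the vectors revealed when it is formed.

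The choice of which vectors to reveal depends only on those revealed earlier. By induction, the unrevealed vectors are conditionally invariant under rotations that fix the revealed ones. Each is therefore conditionally uniform on the unit sphere of a subspace of dimension at least $d_0-TM$.

Let $\mathcal E$ be the event that every test point of norm at most $8$ has inner product of absolute value below $\theta$ with every vector unrevealed at its formation. There are at most $TM$ vectors in all. By Chebyshev's inequality and a union bound,

$$
\Pr(\mathcal E^c)\le\frac{64\,P'\,TM}{\theta^2(d_0-TM)}\le\frac12
$$

for some $d_0$ that is polynomial in $P$ and $T$.

**On $\mathcal E$, the simulated answers are the true ones.** Consider an inner query $x$ at stage $t$. For $s>t$ we have $a_s<\theta$, so the removed summands of $h$ vanish near $x$. For $s\ge t$, Cauchy–Schwarz and $|S|\le M/64$ give

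$$
b_s\le\sqrt{|S|/M}+T\theta<\tfrac14 .
$$

So the removed links vanish near $x$ as well, and $f=f^t$ in a neighborhood of $x$.

Now consider an outer query, and let $x$ be the $x$-part of its simulated minimizer.

- If $\|x\|\le8$, every removed piece satisfies $\ell_{s,i}(x)\le\frac\kappa8(\theta-\frac14+T\theta)<0$.
- If $\|x\|>8$, every removed piece is strictly below $2(\|x\|-4)$.

In both cases $\Xi_i=\Xi_i^t$ near $x$. Since $\Xi_i\ge\Xi_i^t$ everywhere, the true and simulated subproblems have the same optimal value. The true solution set is contained in the simulated one and contains its least-norm point. So the least-norm minimizers agree, and so do the values and subdifferentials there.

**Conclusion.** By induction on the queries, the true and simulated runs coincide on $\mathcal E$. On this event the output has $a_T<\theta$, so its gap is at least $\kappa/60$ by Lemma 6.

The gap is nonnegative, and $\Pr(\mathcal E)\ge\frac12$ for every seed. The expected gap over the seed and the two families is therefore at least $\kappa/120$. Some fixed choice of the families gives at least this expectation over the seed alone.

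Let $T$ be the largest integer with $\kappa/120>\epsilon$. If $c_0$ is a small enough absolute constant, then $T\ge2$, $T=\Theta(1/\epsilon)$, and $(T-1)T^2/64\ge c_0\epsilon^{-3}$. This proves Theorem 3. ∎
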